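# Evacuation with Priorities — The Optimal Slowdown for Earliest Arrival Flows with Ranked Sources Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

An earliest arrival flow brings as many evacuees as possible to the sink by every point in time, but it does not distinguish between them. We ask what can be guaranteed to the individual sources of a directed single-sink network when they are ranked by priority. For each time $\theta$, the ranking entitles a source to the amount it would evacuate in a lexicographically maximal flow with time horizon $\theta$. In general, no single plan meets these entitlements for all $\theta$.

We show that some plan meets every entitlement by time $4\theta$, and that for rational data such a plan can be computed in polynomial time. Our main result is that no smaller constant suffices, even if the network is acyclic and evacuees may wait at its nodes. More generally, for every rational $\beta\ge1$, the optimal worst-case slowdown for delivering a $1/\beta$ fraction of every entitlement is exactly $(1+\beta)^{1+1/\beta}/\beta$. If all transit times are zero, the constant $4$ drops to $\mathrm e$.

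## 1. Introduction

The occupants of an endangered area are seldom equally at risk. A planner may want to clear a hospital before an office building, or the streets below a dam before those on a hill. If the time available is known, such a ranking determines how many people should be saved from each location. If it is unknown, one plan has to serve all possible time horizons. For the total number of people saved, earliest arrival flows show that this uncertainty costs nothing. We determine what it costs once it matters who is saved.

**Flows over time and plans.** An instance consists of a directed network $N=(V,A)$ with finite capacities $u_a>0$ and transit times $\tau_a\ge0$, sources $S^+=\{s_1,\dots,s_k\}$ with supplies $v(s)>0$, and one sink $t$. The sources are listed in order of decreasing priority. We assume that no arc enters a source or leaves the sink, and that every source can reach the sink.

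Since we have to keep track of where flow comes from, we describe flows over time [7, 18] by the journeys of their particles. An *itinerary* from $s$ is an $s$-$t$-walk $a_1,\dots,a_\ell$ together with times $\sigma_1\ge0$ and $\sigma_{i+1}\ge\sigma_i+\tau_{a_i}$ at which the arcs are entered. It arrives at time $\sigma_\ell+\tau_{a_\ell}$. It is *without waiting* if $\sigma_{i+1}=\sigma_i+\tau_{a_i}$ for all $i$.

A *plan* is a measure on itineraries such that at most $v(s)$ units start at each source $s$, and at most $u_a\Delta$ units enter arc $a$ during any time interval of length $\Delta$. We write $f_s(\theta)$ for the amount from $s$ that has arrived by time $\theta$. By flow decomposition, every flow over time without intermediate storage yields a plan without waiting.

**Earliest arrival flows.** For $X\subseteq S^+$, let $p_X(\theta)$ be the largest amount that the sources in $X$ can deliver by time $\theta$ without exceeding their supplies. The function $p_{S^+}$ is the *earliest arrival pattern*, and an *earliest arrival flow* attains it for all $\theta$ at once.

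Gale [8] proved that such flows exist for one source. For several sources, existence follows from Minieka's lexicographically maximal flows [14]. Baumann and Skutella [2] describe the pattern in terms of the patterns $p_X$ of reduced instances. They compute an earliest arrival flow in time strongly polynomial in the input plus output size. Schlöter and Skutella [17] give an algorithm that needs only polynomial space, and Fleischer and Skutella [5] give an approximation scheme.

With several sinks, earliest arrival flows need not exist. Groß, Kappmeier, Schmidt, and Schmidt [9] therefore relax either time or value. Among other results, they prove that $2$ is the optimal factor in value. All these results concern the total amount that has arrived.

**Priorities.** Let $X_i:=\{s_1,\dots,s_i\}$ and $X_0:=\emptyset$. The *priority pattern* of source $s_i$ is
$$q_{s_i}(\theta):=p_{X_i}(\theta)-p_{X_{i-1}}(\theta).$$
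For fixed $\theta$, the vector $q(\theta)$ is the lexicographically largest vector of amounts that can be evacuated by time $\theta$ (see Corollary 3.2). A corresponding flow can be found with the algorithm of Hoppe and Tardos [11]. The priority patterns sum to the earliest arrival pattern, so a plan with $f_s=q_s$ for all $s$ would be an earliest arrival flow that respects the ranking at all times. Such a plan need not exist.

**Example.** *Two exits of unit capacity lead to the sink, and all transit times are zero. Source $s_1$ can use both exits, source $s_2$ only the second, and both have supply $2$. Then $q_{s_1}(1)=2$ and $q_{s_2}(2)=2$. But if $s_1$ is evacuated by time $1$, it occupies both exits until then, and $s_2$ cannot finish before time $3$.*

In analogy with [9], for $\alpha,\beta\ge1$ we call a plan *$(\alpha,\beta)$-approximate* if
$$f_s(\alpha\theta)\ \ge\ q_s(\theta)/\beta\qquad\text{for all } s\in S^+ \text{ and } \theta\ge0 .$$
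We refer to $\alpha$ as the *slowdown*. To our knowledge, it has not been asked before which pairs $(\alpha,\beta)$ can be guaranteed.

**Our contribution.** The answer is given by the function
$$\alpha^*(\beta):=\frac{(1+\beta)^{1+1/\beta}}{\beta},$$
which decreases continuously from $\alpha^*(1)=4$ towards $1$.

**Theorem 1.1.** *Let $\beta\ge1$.*

*(a) If $\beta$ is rational, every instance has an $(\alpha^*(\beta),\beta)$-approximate plan without waiting. For rational input data, a $(4,1)$-approximate plan can be computed, as a flow over time, in polynomial time.*

*(b) If $1\le\alpha<\alpha^*(\beta)$, some instance has no $(\alpha,\beta)$-approximate plan, even with waiting. Its network is acyclic, and only arcs entering the sink have positive transit time.*

By continuity, every $\alpha>\alpha^*(\beta)$ is attainable for irrational $\beta$ as well. In particular, insisting on slowdown $1+\varepsilon$ costs a factor $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ in value in the worst case.

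We also settle two special cases. With zero transit times, $(\alpha,\beta)$ can be guaranteed if and only if $\alpha\beta\ge \mathrm e$ (Theorem 3.4). With $k$ sources and no slowdown, the optimal factor in value is $k$ (Proposition 4.2).

The case $\beta=1$ can be stated without reference to patterns. Give every source a deadline $d(s)>0$. Call the deadlines *consistent* if, for every $\theta$, the sources with $d(s)\le\theta$ can be completely evacuated by time $\theta$. On a single machine, the analogous condition ensures that all deadlines can be met. In a network we obtain the following.

**Corollary 1.2.** *For consistent deadlines, some plan delivers the whole supply of each source $s$ by time $4d(s)$. The constant $4$ is best possible.*

Part (a) of Theorem 1.1 runs optimal flows for geometrically growing time horizons. This idea is well known, and doubling is applied to earliest arrival flows with zero transit times in [9]. Our timetable is the one used for scheduling *contract algorithms*, which must be told their running time in advance. In that setting, the ratio $4$ is due to Russell and Zilberstein [15]. The ratio $\alpha^*(m/n)$ for $n$ problems on $m$ processors is due to Bernstein, Finkelstein, and Zilberstein [3], and López-Ortiz, Angelopoulos, and Hamel [12] proved it optimal.

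Our main contribution is part (b). Lower bounds for contract algorithms rest on the assumption that different runs cannot share work. Flows can share a great deal: they may use each other's spare capacity, and any two particles that meet may exchange their remaining routes. Such exchanges are the reason why earliest arrival flows exist. We construct networks in which they are nevertheless of no use against the geometric timetable.

**Outline.** Section 2 collects the known results that we need. In Section 3 we study the priority patterns, prove Theorem 1.1(a), and treat zero transit times. Section 4 contains the proof of Theorem 1.1(b).

## 2. Preliminaries

For a vector $b$ and a set $X$ of indices, we write $b(X):=\sum_{s\in X}b_s$. We also write $x^+:=\max\{x,0\}$. For $X\subseteq S^+$, let $o^\theta(X)$ be the largest amount that can be sent from $X$ to $t$ by time $\theta$ if supplies are ignored. This value is obtained from one static min-cost flow computation and is the same with and without waiting [7, 6].

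**Lemma 2.1** (Klinz; see [11, 6]). *Let $\theta\ge0$ and $b\in\mathbb R_{\ge0}^{S^+}$. There is a flow over time without intermediate storage that delivers $b_s$ units from each source $s$ by time $\theta$ if and only if $b(Z)\le o^\theta(Z)$ for all $Z\subseteq S^+$.*

If such a flow exists, it can be computed in polynomial time [11, 6]. Moreover, $o^\theta$ is submodular [13, 11]. The next two facts are Lemmas 2.2 and 3.1 of Baumann and Skutella. We apply the first of them to the instance with source set $X$.

**Lemma 2.2** ([2]). *For $X\subseteq S^+$ and $\theta\ge0$,*
$$p_X(\theta)=\min\{\,o^\theta(Z)+v(X\setminus Z)\mid Z\subseteq X\,\}.\tag{1}$$
*For $Z'\subseteq Z\subseteq S^+$ and $0\le\theta'\le\theta$,*
$$o^{\theta'}(Z)-o^{\theta'}(Z')\ \le\ o^{\theta}(Z)-o^{\theta}(Z').\tag{2}$$

By (1), each $p_X$ is continuous and piecewise linear with finitely many pieces. It can be evaluated in polynomial time by submodular function minimization [10].

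Our constructions use nodes with capacities. Such a node stands for an arc with that capacity and zero transit time, and *passing* the node means entering this arc. Unless stated otherwise, arcs in these constructions have zero transit time and a capacity large enough for all flows that we exhibit.

## 3. Constructing approximate plans

### 3.1. The structure of the priority patterns

We first show that no source loses entitlement when more time becomes available. The reason is that inequality (2) survives the introduction of supplies.

**Lemma 3.1.** *For $X,Y\subseteq S^+$ and $0\le\theta'\le\theta$,*
$$p_X(\theta)+p_Y(\theta')\ \ge\ p_{X\cap Y}(\theta)+p_{X\cup Y}(\theta').$$

*Proof.* Let $Z\subseteq X$ and $Z'\subseteq Y$ attain the minimum in (1) for $p_X(\theta)$ and $p_Y(\theta')$, respectively. By (2) and submodularity,
$$o^\theta(Z)-o^\theta(Z\cap Z')\ \ge\ o^{\theta'}(Z)-o^{\theta'}(Z\cap Z')\ \ge\ o^{\theta'}(Z\cup Z')-o^{\theta'}(Z').$$
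Furthermore,
$$v(X\setminus Z)+v(Y\setminus Z')=v\big((X\cap Y)\setminus(Z\cap Z')\big)+v\big((X\cup Y)\setminus(Z\cup Z')\big).$$
Now apply (1) with the set $Z\cap Z'$ to $p_{X\cap Y}(\theta)$, and with the set $Z\cup Z'$ to $p_{X\cup Y}(\theta')$. ∎

**Corollary 3.2.** *Each $q_s$ is nondecreasing and satisfies $0\le q_s\le p_{\{s\}}\le v(s)$. For every $\theta$ and every vector $b$ with $0\le b\le q(\theta)$, some plan without waiting delivers $b$ by time $\theta$.*

*Proof.* Nonnegativity is clear, and monotonicity is Lemma 3.1 with $X=X_i$ and $Y=X_{i-1}$. The rest is Edmonds' greedy argument [4]. For $s_i\in Z\subseteq S^+$, Lemma 3.1 with $\theta'=\theta$ gives
$$q_{s_i}(\theta)\le p_{Z\cap X_i}(\theta)-p_{Z\cap X_{i-1}}(\theta).$$
Summing over $s_i\in Z$ yields $\sum_{s\in Z}q_s(\theta)\le p_Z(\theta)\le o^\theta(Z)$. The case $Z=\{s\}$ gives $q_s\le p_{\{s\}}$, and Lemma 2.1 gives the plan. ∎

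The next lemma connects priorities and deadlines. All our lower bounds use it.

**Lemma 3.3.** *Suppose that the deadlines are consistent and that $d(s_1)\le\dots\le d(s_k)$. Then $q_s(d(s))=v(s)$ for every source $s$. Hence every $(\alpha,\beta)$-approximate plan satisfies*
$$f_s(\alpha\, d(s))\ \ge\ v(s)/\beta\qquad\text{for all } s\in S^+.\tag{3}$$

*Proof.* For $\theta=d(s_i)$, consistency gives $p_{X_i}(\theta)=v(X_i)$ and $p_{X_{i-1}}(\theta)=v(X_{i-1})$. ∎

When $\alpha$ and the deadlines are given, we call an itinerary from $s$ *punctual* if it arrives by time $\alpha\,d(s)$.

### 3.2. Computing a plan

Let $\beta=m/n$ with integers $m\ge n\ge1$, and set $\gamma:=(1+\beta)^{1/m}$. Choose $L_0>0$ smaller than every positive transit time and such that $2L_0\sum_a u_a\le v(s)$ for all $s$. For $i\in\mathbb Z$, let $L_i:=\gamma^iL_0$. *Phase* $i$ takes place in the window
$$W_i:=\big[\,L_i/\beta,\ (1+1/\beta)L_i\,\big)=\big[\,L_i/\beta,\ L_{i+m}/\beta\,\big).$$
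This window has length $L_i$, and every positive time lies in exactly $m$ windows. Each phase may therefore use a $1/m$ fraction of every capacity.

The phases $i\le0$ can be handled together. Up to time $L_0$, only arcs with zero transit time are of use and no supply can run out. Thus $q(\theta)=\theta\,q(L_0)/L_0$ for $\theta\le L_0$. Averaging a flow that delivers $q(L_0)$ over its time horizon $L_0$ shows that some feasible static flow $x$ on these arcs has source rates $q(L_0)/L_0$. Running $x$ throughout $W_i$ then delivers $q(L_i)$, for every $i\le0$.

**Algorithm 1:** Constructing an $(\alpha^*(\beta),\beta)$-approximate plan.

1. For every $i\le0$, run $x/m$ throughout $W_i$. Set $i:=1$.
2. **While** some supply is left **do** steps 3–5.
3. For each source $s$ with remaining supply $R_s$, set $b_s:=\min\{q_s(L_i),\,mR_s\}$.
4. Compute a flow over time with horizon $L_i$ that delivers $b$.
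5. Scale this flow by $1/m$, shift it into $W_i$, and add it to the plan. Set $i:=i+1$.

The flows in step 1 sum to $x$ times a step function of time with at most $m$ jumps, so this step has a finite description.

*Proof of Theorem 1.1(a).* Step 4 is possible by Corollary 3.2. The capacities are obeyed because only $m$ phases run at any time. The phases $i\le0$ end by time $2L_0$, so they exceed no supply. By induction, the amount sent from $s$ in all phases up to $i$ is
$$\min\Big\{v(s),\ \frac1m\sum_{h\le i}q_s(L_h)\Big\}.\tag{4}$$
This remains true after termination if we regard later phases as empty.

Given $\theta>0$, let $i$ be minimal with $L_i\ge\theta$. Then $L_i<\gamma\theta$, and all phases up to $i+n-1$ end by time
$$(1+1/\beta)\gamma^{n-1}L_i\ <\ (1+1/\beta)\gamma^n\theta\ =\ \alpha^*(\beta)\,\theta .$$
Since $q_s$ is nondecreasing, (4) gives
$$f_s(\alpha^*(\beta)\theta)\ \ge\ \min\{v(s),\tfrac nm q_s(\theta)\}\ =\ q_s(\theta)/\beta .$$

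Evacuating the sources one after another along simple paths takes time at most $\Theta:=k\sum_a\tau_a+v(S^+)/\min_a u_a$. Hence $q_s(L_i)=v(s)$ once $L_i\ge\Theta$, and the algorithm stops after at most $m$ such phases.

For $m=n=1$ we have $\gamma=2$. With rational data, $L_0$ can be chosen with polynomial encoding length, and there are $O(\log(\Theta/L_0))$ iterations. Each needs $k$ submodular function minimizations and one call to the algorithm of Hoppe and Tardos. The windows are disjoint in this case, so the guarantee does not depend on how the computed flow is decomposed into itineraries. ∎

### 3.3. Zero transit times

Without transit times, a phase can be made arbitrarily short, and this improves the guarantee. The constant $\mathrm e$ arises in a similar way in the work of Bansal, Kimbrel, and Pruhs [1] on minimizing the maximum speed of a processor.

**Theorem 3.4.** *Let $\alpha,\beta\ge1$. If $\alpha\beta\ge\mathrm e$, every instance with zero transit times has an $(\alpha,\beta)$-approximate plan without waiting. If $\alpha\beta<\mathrm e$, some such instance has no $(\alpha,\beta)$-approximate plan, even with waiting.*

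*Proof.* For $L>0$, averaging over time gives a feasible static path flow $x^L$ with source rates $q(L)/L$. Since $q$ is piecewise linear and eventually constant, we can choose $Lx^L$ piecewise linear in $L$ by interpolating between breakpoints.

At time $\sigma$, send $x^{\mathrm e\sigma/\alpha}$, omitting the paths of sources that have run empty. If $s$ has not run empty by time $\alpha\theta$, then
$$f_s(\alpha\theta)\ \ge\ \int_{\alpha\theta/\mathrm e}^{\alpha\theta}\frac{\alpha}{\mathrm e\sigma}\,q_s(\mathrm e\sigma/\alpha)\,d\sigma\ \ge\ \frac{\alpha}{\mathrm e}\,q_s(\theta).$$
Otherwise $f_s(\alpha\theta)=v(s)\ge q_s(\theta)$. This proves the first statement.

For the second, let $c_j:=1/(\mathrm e(j-1))$ for $j=2,\dots,n$, and let $c_{n+1}:=0$. Introduce exit nodes $j=2,\dots,n$, where exit $j$ has capacity $c_j-c_{j+1}$ and an arc to $t$. For $d=2,\dots,n$, introduce a source with deadline $d$, supply $1/d$, and arcs to all exits $j\ge d$.

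If a set $Z$ of sources has smallest deadline $d$ and all its deadlines are at most $\theta$, then
$$v(Z)\ \le\ \ln\frac{\theta}{d-1}\ \le\ \frac{\theta}{\mathrm e(d-1)}\ =\ o^\theta(Z).$$
The deadlines are therefore consistent by Lemma 2.1. Punctual flow through exit $j$ passes it by time $\alpha j$. So (3) implies
$$\frac1\beta\sum_{d=2}^n\frac1d\ \le\ \sum_{j=2}^n\alpha j\,(c_j-c_{j+1})\ =\ \frac{\alpha}{\mathrm e}\ln n+O(1).$$
If $\alpha\beta<\mathrm e$, this fails for large $n$. ∎

## 4. Constructing networks that force the slowdown

The last proof bounds the punctual flow by charging each exit for the entire period in which it is useful. To get beyond $\mathrm e$, we make several exits share one charge. We first describe a subnetwork through which routes can share capacity. We then choose a family of exits with suitable transit times, called lanes. Finally, we interlace many copies of this family so that changing lanes does not help.

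### 4.1. Crossings

The following subnetwork is a variant, with unequal side lengths, of the grid that Saks, Samorodnitsky, and Zosin [16] use for directed multicuts.

Let $c_1,\dots,c_h$ be positive integers, let $C$ be a common multiple, and set $n_\mu:=C/c_\mu$. The *crossing* with *rates* $c_1,\dots,c_h$ has the node set $\prod_{\mu=1}^h\{1,\dots,n_\mu\}$. Each node has capacity $C/\prod_\mu n_\mu$, and there is an arc for every step that increases one coordinate by one. For each $\mu$, the crossing is attached to two outside nodes. *Entrance* $\mu$ has arcs to all grid nodes with $\mu$th coordinate $1$. *Exit* $\mu$ has arcs from all grid nodes with $\mu$th coordinate $n_\mu$.

**Lemma 4.1.** *(i) For each $\mu$, the crossing admits a static flow of value $c_\mu$ from entrance $\mu$ to exit $\mu$.*

*(ii) Consider a plan and a time interval of length one. Let $y_\mu$ be the amount that travels through the crossing from entrance $\mu$ to exit $\mu$ entirely within this interval. Then $\sum_\mu y_\mu/c_\mu\le1$.*

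*Proof.* The grid is partitioned into $(\prod_\nu n_\nu)/n_\mu$ lines in direction $\mu$. Together they carry $C/n_\mu=c_\mu$, which proves (i).

Every path through the grid from entrance $\mu$ to exit $\mu$ passes at least $n_\mu$ grid nodes. The node capacities sum to $C$. Hence $\sum_\mu n_\mu y_\mu\le C$, which is (ii). ∎

Part (ii) says nothing about flow that leaves through a different exit. We control such flow in two ways: exits with smaller rates will be too narrow to matter, and exits with larger rates will be too far from the sink. One crossing already settles the case without slowdown.

**Proposition 4.2.** *Every instance with $k$ sources has a $(1,k)$-approximate plan. For $1\le\beta<k$, some instance with $k$ sources has no $(1,\beta)$-approximate plan.*

*Proof.* Take an earliest arrival flow for each source on its own, scale it by $1/k$, and add up the resulting plans. Then $f_s=p_{\{s\}}/k\ge q_s/k$.

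For the lower bound, let $M$ be a large integer and take a crossing with rates $M,M^2,\dots,M^k$. Entrance $j$ is a source $s_j$ with supply $M^j$ and deadline $j+1$. Exit $j$ has capacity $M^j$ and an arc of transit time $j$ to $t$. The deadlines are consistent: for the horizon $j+1$, let each $s_i$ with $i\le j$ use the crossing during $[j-i,\,j-i+1)$.

Now consider the flow from $s_j$ that arrives by time $j+1$ in some plan. At most $(k+1)M^j/(M-1)$ units of it use exits $i<j$. Exits $i>j$ carry none of it, since they would have to be passed by time $0$. The rest travels from entrance $j$ to exit $j$ during $[0,1]$. Thus (3) and Lemma 4.1(ii) give
$$\frac k\beta\ \le\ 1+\frac{k(k+1)}{M-1},$$
which fails for large $M$. ∎

### 4.2. Lane systems

From now on, fix $\alpha,\beta\ge1$. A *lane system* consists of

- an integer $H\ge2$;
- a finite family of intervals $I=[r_I,T_I)$ with integers $0\le r_I<T_I\le H$, called *lanes*, where the same interval may occur several times;
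- a finite set $D$ of positive integers, with supplies $v_d>0$ for $d\in D$.

Lane $I$ is *open* to $d\in D$ if $T_I>\alpha d$. One should think of $I$ as an exit with unit capacity and transit time $r_I$, all of whose users must arrive before time $T_I$ to be punctual. The system is *consistent* if, for all $\theta\in D$ and $X\subseteq D\cap[1,\theta]$,
$$v(X)\ \le\sum_{I\text{ open to some }d\in X}(\theta-r_I)^+ .\tag{5}$$

For $i=0,\dots,H-1$, let
$$I^i:=[\,r_I,\ T_I-i\,),$$
which is empty if $i\ge T_I-r_I$. Let $w_i$ be the largest number of lanes whose intervals $I^i$ have a common point. The *width* of the system is $w:=\sum_i w_i$.

Charging each lane separately would bound the punctual flow by $\sum_I(T_I-r_I)$. In Section 4.3 we achieve the bound $w$, which can be much smaller.

**Example.** *Let $\alpha<4/3$ and $H=8$. Take the lanes $[0,4)$ and $[4,8)$, and let $D=\{3,6\}$ with $v_3=3$ and $v_6=2$. Both lanes are open to $3$, and the second is open to $6$. The system is consistent and has total supply $5$. Separate charges add up to $8$. However, the two intervals are disjoint, so $w_0=\dots=w_3=1$ and the width is only $4$.*

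**Lemma 4.3.** *If $\alpha<\alpha^*(\beta)$, there is a consistent lane system with $v(D)>\beta w$.*

*Proof.* Choose a rational $\beta'>\beta$ such that $\alpha':=\alpha^*(\beta')>\alpha$. On $(0,\alpha')$, the function $x^{\beta'}(\alpha'-x)$ is maximal at $x=\beta'\alpha'/(1+\beta')=(1+\beta')^{1/\beta'}$, where its value is $\alpha'$. Therefore
$$\beta'\ln x\ \le\ \ln\frac{\alpha'}{\alpha'-x}\qquad\text{for } 0<x<\alpha'.\tag{6}$$

Fix an integer $d_0\ge\max\{2,\beta'\}$ such that $\alpha d+2\le\alpha'(d-1)$ for all $d\ge d_0$. For a large integer $n$, set
$$D:=\{d_0,\dots,n\},\qquad H:=\lfloor\alpha n\rfloor+1,\qquad v_d:=\beta' H!/d .$$

For integers $0\le r<T\le H$, let $g(r,T):=H!/(T-r)$. Let $g(r,T):=0$ if $r=-1$ or $T=H+1$. We include the lane $[r,T)$ with multiplicity
$$g(r,T)-g(r-1,T)-g(r,T+1)+g(r-1,T+1).$$
This is an integer. It is nonnegative because $1/x$ is positive, decreasing, and convex. By telescoping, for integers $0\le\rho<T\le H$,
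$$\#\{I: r_I\le\rho,\ T_I\ge T\}\ =\ \frac{H!}{T-\rho}.\tag{7}$$

An integer $\rho$ lies in $I^i$ if and only if $r_I\le\rho$ and $T_I\ge\rho+i+1$. All endpoints are integers, so (7) gives $w_i=H!/(i+1)$. Thus
$$w=H!\,(\ln n+O(1))\qquad\text{and}\qquad v(D)=\beta' H!\,(\ln n+O(1)).$$
Since $\beta'>\beta$, we have $v(D)>\beta w$ for large $n$.

It remains to check (5) for nonempty $X$. Let $d:=\min X$ and $T:=\lfloor\alpha d\rfloor+1$, so that $d<T\le H$. The lanes open to some element of $X$ are those with $T_I\ge T$. By (7), the right-hand side of (5) is
$$\sum_{\rho=0}^{\theta-1}\#\{I:r_I\le\rho,\ T_I\ge T\}\ \ge\ H!\sum_{\rho=0}^{\theta-1}\frac1{\max\{1,T-\rho\}} .$$
Hence it suffices to prove, for all integers $\theta\ge d$, that
$$\sum_{\rho=0}^{\theta-1}\frac1{\max\{1,T-\rho\}}\ \ge\ \beta'\sum_{c=d}^{\theta}\frac1c .\tag{8}$$

First let $\theta\le T$, and put $x:=\theta/(d-1)$. We have $T+1\le\alpha d+2\le\alpha'(d-1)$, and in particular $x<\alpha'$. Using (6), the left-hand side of (8) is at least
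$$\ln\frac{T+1}{T+1-\theta}\ \ge\ \ln\frac{\alpha'}{\alpha'-x}\ \ge\ \beta'\ln\frac{\theta}{d-1}\ \ge\ \beta'\sum_{c=d}^\theta\frac1c .$$
Beyond $\theta=T$, each increment of $\theta$ adds $1$ to the left-hand side of (8) and at most $\beta'/d_0\le1$ to the right-hand side. ∎

### 4.3. Turning a lane system into a network

**Theorem 4.4.** *Suppose that there is a consistent lane system with $v(D)>\beta w$. Then there is an instance with consistent deadlines in which no plan satisfies (3). Its network is acyclic, and only arcs entering the sink have positive transit time.*

We describe the network and prove two lemmas about it before we prove the theorem. The construction depends on two large integers $K$ and $M$. It contains *copies* $j=1,\dots,K$ of the lane system, where copy $j$ is scaled by $M^j$.

*Gates.* For each lane $I$ and copy $j$, there are nodes
$$(I,j,i),\qquad i=0,\dots,T_I-r_I,$$
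called *gates*. Gate $(I,j,i)$ has capacity $M^j$ and an arc to $t$ with transit time $T_I-i$. These transit times decrease from $T_I$ at the first gate to $r_I$ at the last.

*Sources.* For each $d\in D$ and copy $j$, there is a source $(d,j)$ with supply $M^jv_d$ and deadline $d$. It has an arc to $(I,j,0)$ for every lane $I$ that is open to $d$.

*Crossings.* For each *stage* $i=0,\dots,H-1$, partition the lanes with $I^i\ne\emptyset$ into $w_i$ *groups* such that the intervals $I^i$ within a group are pairwise disjoint. Greedy coloring by left endpoints produces such a partition.

For each group of stage $i$ and each integer $z$, consider the pairs $(I,j)$ such that $I$ is in the group, $1\le j\le K$, and
$$j=z+r_I H^i.\tag{9}$$
If there are such pairs, they are the *members* of one crossing. Member $(I,j)$ has rate $M^j$, entrance $(I,j,i)$, and exit $(I,j,i+1)$.

Every two consecutive gates of a lane are thus joined by exactly one crossing. The network is acyclic, because each grid is acyclic and the crossings of stage $i$ lead from gates with last index $i$ to gates with last index $i+1$. There are $w$ groups in total, and (9) forces $-H^H<z\le K$. Hence
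$$\text{the number of crossings is at most } (K+H^H)\,w.\tag{10}$$

**Example.** *In our example, the gates of lane $[0,4)$ have transit times $4,3,2,1,0$ to the sink, and those of lane $[4,8)$ have transit times $8,7,6,5,4$. At stage $i\le 3$, the first lane of copy $j$ shares a crossing with the second lane of copy $j+4\cdot8^i$, if that copy exists. For the horizon $\theta=6$, the second lane is used only before time $2$. Until then, flow in the first lane can go from its first gate directly to the sink. So the two lanes never need a crossing at the same time.*

The same happens in general whenever all sources aim at a common horizon.

**Lemma 4.5.** *The deadlines in the constructed network are consistent.*

*Proof.* It suffices to consider $\theta\in D$. By (5) and the max-flow min-cut theorem, the supplies $v_d$ with $d\le\theta$ can be distributed over open lanes such that lane $I$ receives at most $(\theta-r_I)^+$ units. Use this distribution, multiplied by $M^j$, in each copy $j$. Send the flow assigned to lane $I$ at a constant rate during $[0,\theta-r_I)$. This rate is at most $M^j$.

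Flow that starts at time $\sigma$ stays in its lane and copy until it reaches the first gate $(I,j,i)$ with $T_I-i\le\theta-\sigma$. Such a gate exists since $r_I<\theta-\sigma$. From there it goes to the sink, where it arrives by time $\theta$. All its gates and crossings are passed at time $\sigma$, so the gate capacities are obeyed.

This flow uses a crossing of stage $i$ only if $r_I<\theta-\sigma<T_I-i$, and hence only if $\theta-\sigma\in I^i$. The intervals $I^i$ of the members of a crossing are disjoint. At any time, each crossing is therefore used by at most one member, and Lemma 4.1(i) provides a feasible routing. ∎

In an arbitrary plan, flow may wait, and it may change lanes at every crossing. A change to a lane with larger $r_I$ leads to a wider copy but a longer way to the sink. The danger is that a later change leads back to a short lane. The factor $H^i$ in (9) makes that later change outweigh all earlier ones, so that the flow ends up in a narrower copy than the one it started from.

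**Lemma 4.6.** *Every punctual itinerary from a source $(d,j)$ has at least one of the following properties.*

*(A) It passes a gate of a copy $j'<j$.*

*(B) For some lane $I$ and stage $i$, it passes both $(I,j,i)$ and $(I,j,i+1)$ during $[i,i+1)$.*

*Proof.* The itinerary passes gates $(I_0,j_0,0),\dots,(I_\ell,j_\ell,\ell)$ at times $0\le\sigma_0\le\dots\le\sigma_\ell$ and then takes an arc to the sink. Here $j_0=j$, and $I_0$ is open to $d$. Write $r_i:=r_{I_i}$. By (9),
$$j_{i+1}-j_i=(r_{i+1}-r_i)H^i .$$
If $r_{i+1}<r_i$ for some $i$, then
$$j_{i+1}-j\ \le\ (H-1)\sum_{i'<i}H^{i'}-H^i\ =\ -1,$$
and (A) holds. We may thus assume that $r_0\le r_1\le\dots\le r_\ell$.

Let $I:=I_0$, and let $h$ be maximal with $I_0=\dots=I_h$. Then $j_0=\dots=j_h=j$. We claim that the last arc of the itinerary has transit time at least $T_I-h$.

If $h=\ell$, this holds with equality. Otherwise, $I$ and $J:=I_{h+1}$ are different lanes in the same group of stage $h$. The intervals $I^h$ and $J^h$ are nonempty and disjoint, and $r_J\ge r_I$. Hence $r_J\ge T_I-h$. The last arc has transit time $T_{I_\ell}-\ell\ge r_\ell\ge r_J$, which proves the claim.

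Since the itinerary is punctual and $I$ is open to $d$, we get
$$\sigma_h+T_I-h\ \le\ \alpha d\ <\ T_I,$$
that is, $\sigma_h<h$. On the other hand, $\sigma_0\ge0$. So there is an index $i<h$ with $\sigma_i\ge i$ and $\sigma_{i+1}<i+1$. This is property (B). ∎

*Proof of Theorem 4.4.* In view of Lemma 4.5, it remains to show that no plan satisfies (3) if $K$ and $M$ are large. Suppose that some plan does. Give each unit of flow that starts in copy $j$ the weight $M^{-j}$. By (3), the punctual flow has total weight at least $K\,v(D)/\beta$.

Let $G$ be the number of gates in one copy. It does not depend on $K$ or $M$. Punctual flow passes all its gates before time $H$. The amount of punctual flow from copy $j$ with property (A) is therefore at most
$$GH\sum_{j'<j}M^{j'}\ \le\ \frac{GH\,M^j}{M-1}.$$
Over all copies, this flow has weight at most $KGH/(M-1)$.

An itinerary from copy $j$ with property (B) traverses a crossing of some stage $i$ during $[i,i+1)$. It goes from the entrance to the exit of a single member, and this member has rate $M^j$. By Lemma 4.1(ii), each crossing accounts for weight at most $1$ of such flow.

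Lemma 4.6 and (10) now give
$$K\,\frac{v(D)}{\beta}\ \le\ K\,\frac{GH}{M-1}+(K+H^H)\,w .$$
After division by $K$, the right-hand side tends to $w$ as $K,M\to\infty$. This contradicts $v(D)>\beta w$. ∎

*Proof of Theorem 1.1(b) and Corollary 1.2.* Let $1\le\alpha<\alpha^*(\beta)$. Lemma 4.3 and Theorem 4.4 yield an instance of the required form with consistent deadlines in which no plan satisfies (3). Rank its sources by deadline. By Lemma 3.3, it has no $(\alpha,\beta)$-approximate plan.

For $\beta=1$, these instances show that the constant in Corollary 1.2 cannot be lowered. The positive statement of the corollary follows from Theorem 1.1(a) and Lemma 3.3. ∎

The networks constructed here are very large, and their number of sources grows without bound as $\alpha$ approaches $\alpha^*(\beta)$. We leave open the optimal slowdown for a fixed number of sources.
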